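# On the stability of tensor-based empirical interpolation in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor empirical interpolation method (TEIM) reduces a semi-linear equation on a $d$-dimensional grid by applying the discrete empirical interpolation method (DEIM) along each direction. We ask which one-dimensional schemes, used in all directions, give a stable reduced model for every $d$. We assume that the matrix coupling the sampled values has a symmetric zero pattern. The reduced Allen–Cahn equation is then free of finite-time blow-up, for all $d$ and all positive space-dependent reaction coefficients, if and only if the interpolation is a quadrature rule with positive weights. If the scheme also treats the reaction term $F(u)=u$ exactly, we determine its worst growth rate under time-independent pointwise damping. Divided by $d$, this rate converges to the best rate given by a one-dimensional weighted energy estimate. As a consequence, all Kronecker sums of a real matrix withstand every diagonal damping exactly when each negative shift of the matrix is diagonally stable. Examples show that stability can be lost between $d=1$ and $d=2$, and that no fixed dimension decides the question.

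## 1 Introduction

Model order reduction replaces a large dynamical system by a small one that is cheaper to simulate. For non-linear systems, Galerkin projection is usually combined with the empirical interpolation method [1] or its discrete version DEIM [2], so that the non-linearity is evaluated at only a few points. Galerkin projection preserves dissipativity, but interpolation need not. Error estimates based on logarithmic Lipschitz constants are given in [3], and sampling with positive weights is an established way of keeping the energy structure [4].

For equations on product grids, Kirsten and Simoncini [5] introduced a two-sided DEIM, which was extended to tensors in [6]. Tripathi, Shekhawat and Weiland [7] proved that greedy interpolation in a tensor basis, which they call TEIM, coincides with DEIM applied along each direction. They used it to reduce the Allen–Cahn equation. By their theorem, the reduced model is assembled entirely from one-dimensional data. It is therefore natural to ask whether its stability can be read from the same data. To our knowledge, this has not been studied.

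The closest earlier results belong to matrix stability theory; see the survey [8]. A matrix with a diagonal Lyapunov function stays stable under every diagonal damping, and the converse is false [9]. Barker, Berman and Plemmons [10] gave the semidefinite dual condition for such a Lyapunov function, and block-scalar versions are studied in [11]. The converses known to us enlarge the class of tests. Kraaijevanger [12] uses entrywise products with arbitrary positive semidefinite matrices. Bercovici, Foias and Tannenbaum [13] replace scalar perturbations by operator blocks. Neither is available here: the damping is one scalar per grid point, and the other directions contain only copies of the same scheme.

We answer two questions, assuming that the coupling matrix of Definition 1 has a symmetric zero pattern. The first is whether the reduced solutions exist for all time. Theorem 1 shows that, for the Allen–Cahn equation with arbitrary positive coefficients, they do so in every dimension exactly when the scheme has positive quadrature weights. The second is how fast a damped reduced model can grow. For consistent schemes, Theorem 2 shows that the growth rate per direction converges to the rate of the best one-dimensional energy estimate. Thus the energy method, normally only a sufficient test, is asymptotically exact. The sufficiency in both theorems is the classical energy argument; our contribution is the necessity.

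Section 2 sets up the reduced model and the energy estimate. Section 3 treats blow-up, and Section 4 determines the growth rate. Section 5 gives examples produced by the DEIM algorithm.

### 1.1 Notations

Matrices are real and $[m]=\{1,\dots,m\}$. The Kronecker sum is $A\oplus B=A\otimes I+I\otimes B$, and $A^{\oplus d}$, $A^{\otimes d}$ are the $d$-fold sum and product. We write $\operatorname{sa}(H)$ for the largest real part of an eigenvalue of $H$, and $1_J$ for the coordinate projection onto an index set $J$.

A *$P_0$-matrix* is a matrix whose principal minors are all nonnegative. Expansion in principal minors shows that $\det(\Delta+H)>0$ whenever $H$ is $P_0$ and $\Delta$ is positive diagonal.

Two points of $[m]^d$ are *neighbours* if they differ in exactly one coordinate. A *line* is a set of $m$ points that agree outside one coordinate.

## 2 The reduced model in tensor bases

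Consider $\dot u=A^{\oplus d}u+F(u)$, where $A\in\mathbb R^{n\times n}$ and $F(u)_i=f_i(u_i)$. Let $V\in\mathbb R^{n\times k}$ and $U\in\mathbb R^{n\times m}$ be orthonormal bases for the state and the non-linearity in one direction. Let $P\in\mathbb R^{m\times n}$ select the DEIM points of $U$, and put
$$A_r=V^TAV,\qquad S=PV,\qquad C=V^TU(PU)^{-1}.$$
The reduced model of [5, 6, 7] is
$$\dot x=A_r^{\oplus d}x+C^{\otimes d}F(S^{\otimes d}x),\tag{1}$$
where $F$ now contains only the $m^d$ sampled components.

**Definition 1.** A *scheme* is a triple $\Sigma=(A_r,S,C)$ of matrices of sizes $k\times k$, $m\times k$ and $k\times m$, with $S$ and $C$ of rank $k$. Its *coupling matrix* is $G=SC$. The scheme is *consistent* if $CS=I$. It has a *symmetric pattern* if $g_{ab}=0$ implies $g_{ba}=0$.

A DEIM scheme is consistent when $\operatorname{range}V\subseteq\operatorname{range}U$. The choice $U=V$ gives $G=I$. The pattern is symmetric in that case, and also whenever $G$ has no zero entry. The *graph* of $G$ joins $a\ne b$ when $g_{ab}\neq0$.

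The product of two schemes is $\Sigma\times\Sigma'=(A_r\oplus A_r',\,S\otimes S',\,C\otimes C')$, so (1) is the model of $\Sigma^d$.

We use two reaction terms. The first is the Allen–Cahn term $f_i(y)=\gamma_i(y-y^3)$ with $\gamma_i>0$. The second is the damping $f_i(y)=-D_iy$ with $D_i\ge0$, for which the worst growth rate is
$$\alpha(\Sigma)=\sup\{\operatorname{sa}(A_r-CDS):D\ge0\text{ diagonal}\}.$$
If $A$ is symmetric negative definite, the full model has global solutions for the first term and decays for the second, in every dimension.

### 2.1 Quadrature weights and the energy estimate

**Definition 2.** A positive diagonal matrix $W$ is a *weight* for $\Sigma$ if $MC=S^TW$ for some symmetric positive definite $M$. This $M$ is unique. Put
$$\omega_W=\max_{x\ne0}\frac{x^TMA_rx}{x^TMx},\qquad \omega(\Sigma)=\inf_W\omega_W,$$
with $\omega(\Sigma)=+\infty$ if there is no weight.

The identity $x^TMCF=\sum_aw_a(Sx)_aF_a$ says that, in the inner product $M$, the non-linearity is tested by a positive quadrature rule. The number $\omega(\Sigma)$ can be found by bisection, because $MA_r+A_r^TM\preceq2\lambda M$ is a linear matrix inequality for fixed $\lambda$.

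**Lemma 1.** *A positive diagonal $W$ is a weight if and only if $WG$ is symmetric positive semidefinite. If a weight exists, then for every $d$ we have $\alpha(\Sigma^d)\le d\,\omega(\Sigma)$, and all solutions of (1) with an Allen–Cahn term exist for all $t\geq0$.*

*Proof.* If $MC=S^TW$, then $WG=C^TMC$. Conversely, let $WG$ be symmetric positive semidefinite, let $CC^+=I$, and put $M=(C^+)^TWGC^+=(C^+)^TWS$. Then $MC=(C^+)^TG^TW=S^TW$. This has rank $k$, so $M$ is positive definite.

Now let $\|x\|^2=x^TM^{\otimes d}x$ and $y=S^{\otimes d}x$. Along solutions of (1),
$$\frac12\frac{d}{dt}\|x\|^2\le d\,\omega_W\|x\|^2+\sum_i(W^{\otimes d})_{ii}\,y_if_i(y_i).$$
The sum is nonpositive for a damping term. For an Allen–Cahn term it is at most a constant times $\|x\|^2$. Gronwall's inequality gives both claims. ∎

## 3 Blow-up in the absence of quadrature weights

### 3.1 Principal minors of Kronecker powers

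**Lemma 2.** *If $H$ has positive diagonal entries and a non-real eigenvalue, then some $H^{\otimes q}$ is not a $P_0$-matrix.*

*Proof.* Let $\lambda=|\lambda|e^{\mathrm i\theta}$ be the eigenvalue, and put $\phi_a(\zeta)=[(\zeta I-H)^{-1}H]_{aa}$. The sum $\sum_a\phi_a=\sum_j\lambda_j/(\zeta-\lambda_j)$ has a pole at $\lambda$, so some $\phi_a$ has one. Hence $1/\phi_a$ is holomorphic near $\lambda$ and vanishes there. It is therefore positive along an arc ending at $\lambda$. Since
$$\det\big(\zeta I-H(I+te_ae_a^T)\big)=\det(\zeta I-H)\,\big(1-t\phi_a(\zeta)\big),$$
each point of the arc is an eigenvalue of $HD$ for some positive diagonal $D$.

Suppose the argument were constant on the arc. The rational function $s\mapsto\phi_a(se^{\mathrm i\theta})$ would be real on an interval, and hence for all large real $s$. This contradicts $s\phi_a(se^{\mathrm i\theta})\to h_{aa}e^{-\mathrm i\theta}$.

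The arguments therefore fill an interval, which contains an angle $(2p+1)\pi/q$. For the corresponding $D$, the matrix $H^{\otimes q}D^{\otimes q}$ has a negative eigenvalue. So it is not $P_0$, and neither is $H^{\otimes q}$. ∎

**Lemma 3.** *Let $G$ have a symmetric pattern. Every $G^{\otimes d}$ is a $P_0$-matrix if and only if $WG$ is symmetric positive semidefinite for some positive diagonal $W$.*

*Proof.* Sufficiency follows from $W^{\otimes d}G^{\otimes d}\succeq0$.

For necessity, call a matrix *good* if all its Kronecker powers are $P_0$. Goodness passes to Kronecker powers, principal submatrices and positive column scalings. Take $\ell$ principal submatrices of $G$ of equal size, each with its indices in any order. Their entrywise product is a principal submatrix of $G^{\otimes\ell}$, so it is good.

If $g_{aa}=0$, the entrywise square of the submatrix on $\{a,b\}$ has determinant $-(g_{ab}g_{ba})^2$. By the symmetric pattern, row $a$ and column $a$ then vanish. We discard such indices, so that the diagonal is positive.

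Scale the columns of the submatrix on $\{a,b\}$ to make its diagonal entries one. Its spectrum is real by Lemma 2, which gives $g_{ab}g_{ba}\ge0$.

Next let $a_0,\dots,a_{\ell-1}$ be distinct, with subscripts read modulo $\ell$, and put
$$H_{st}=\prod_{u=0}^{\ell-1}g_{a_{s+u}a_{t+u}}.$$
This matrix is good, so its spectrum is real by Lemma 2. It is also circulant, hence normal, and so it is symmetric. The equality $H_{01}=H_{10}$ says that the positive ratios $g_{ab}/g_{ba}$ have product one around every cycle of the graph of $G$.

As in Kolmogorov's reversibility criterion, define $w_a>0$ by imposing $w_ag_{ab}=w_bg_{ba}$ on a spanning forest. The cycle identities extend this to every edge. Thus $WG$ is symmetric with nonnegative principal minors, so it is positive semidefinite. ∎

### 3.2 The reduced Allen–Cahn equation

**Theorem 1.** *For a scheme $\Sigma$ with a symmetric pattern, the following are equivalent.*

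1. *$\Sigma$ has a weight.*
2. *For every $d$ and all positive coefficients $\gamma_i$, every solution of the reduced Allen–Cahn equation (1) exists for all $t\ge0$.*
3. *$\alpha(\Sigma^d)<\infty$ for every $d$.*

*If there is no weight and some $g_{aa}>0$, then blow-up and $\alpha(\Sigma^d)=\infty$ both occur for every sufficiently large $d$. A consistent scheme always has such a diagonal entry.*

*Proof.* By Lemma 1, statement 1 implies the other two. Suppose that there is no weight. By Lemmas 1 and 3, some $G^{\otimes d}$ has a negative principal minor. If $g_{aa}>0$, this persists for all larger $d$, because $g_{aa}G^{\otimes d}$ is a principal submatrix of $G^{\otimes(d+1)}$. For a consistent scheme, $\operatorname{tr}G=k>0$.

Fix such a $d$. Take a positive diagonal $D$ that is large on the indices of the minor and sufficiently small elsewhere. Then $\det(I+G^{\otimes d}D)<0$. After scaling $D$ down, there is a real $z\ne0$ with $G^{\otimes d}Dz=-z$. The vector $x_0=-C^{\otimes d}Dz$ satisfies
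$$S^{\otimes d}x_0=z,\qquad -C^{\otimes d}DS^{\otimes d}x_0=x_0.$$
Using the damping $tD$ with $t\to\infty$ shows that $\alpha(\Sigma^d)=\infty$.

Put $\gamma_i=D_i/z_i^2$ if $z_i\ne0$, and $\gamma_i=1$ otherwise. Equation (1) becomes $\dot x=Lx+Q(x)$, where $L$ is linear, $Q$ is homogeneous cubic and $Q(x_0)=x_0$. Consider the autonomous system
$$v'=-v+Q(v)+sLv,\qquad s'=-2s.$$
It has the equilibrium $(x_0,0)$. The coordinate $s$ is a left eigenvector of the linearization, with eigenvalue $-2$. Hence the stable subspace is not contained in $\{s=0\}$. By the stable manifold theorem, some trajectory with initial value $s_0>0$ converges to $(x_0,0)$.

Set $t=(s_0-s)/2$ and $x=s^{-1/2}v$. Then $\dot x=Lx+Q(x)$, and $x$ is unbounded as $t\to s_0/2$. ∎

The pattern assumption cannot simply be dropped. The scheme with $S=(1,0)^T$ and $C=(1,1)$ has no weight, yet it satisfies statements 2 and 3.

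## 4 The growth rate of the damped model

All schemes in this section are consistent, so $G^2=G$, $GS=S$ and $CG=C$. We first express a lower bound on $\omega$ as a dual certificate. A Gaussian tensor built from the certificate is an approximate eigenvector at most grid points. The main difficulty is to make it exact at every point while keeping the damping nonnegative.

For invertible $Q$ and positive diagonal $T$, the substitution
$$(A_r,S,C)\mapsto(QA_rQ^{-1},\,TSQ^{-1},\,QCT^{-1})\tag{2}$$
preserves every $\alpha(\Sigma^d)$. It maps $(W,M)$ to $(T^{-2}W,\,Q^{-T}MQ^{-1})$, so it also preserves $\omega$.

### 4.1 Dual certificates

Suppose that $1_J$ commutes with $G$. Then $\Pi=C1_JS$ is a projection with $S\Pi=1_JS$ and $\Pi C=C1_J$. If $\Pi\neq0$, the *restriction* $\Sigma|_J$ is the consistent scheme on $\operatorname{range}\Pi$ formed by $\Pi A_r\Pi$, the rows $J$ of $S$ and the columns $J$ of $C$.

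**Lemma 4.** *We have $\alpha(\Sigma\times\Sigma')\ge\alpha(\Sigma)+\alpha(\Sigma')$ and $\alpha(\Sigma|_J)\le\alpha(\Sigma)$.*

*Proof.* For the first claim, use the damping $D\oplus D'$ and consistency.

For the second, let $D\geq0$ be supported on $J$ and add $t(I-1_J)$. The system matrix becomes $A_r-CDS-t(I-\Pi)$. Divide its characteristic polynomial by $t^{\operatorname{rank}(I-\Pi)}$ and let $t\to\infty$. The limit is the characteristic polynomial of the restricted scheme with damping $D$. By Hurwitz's theorem, each of its roots is a limit of eigenvalues. ∎

**Definition 3.** A *certificate of level $\lambda$* for $\Sigma$ is a pair $(B,X)$ of $m\times m$ matrices such that $CBS=A_r$, $X$ is symmetric positive semidefinite, $\operatorname{range}X\subseteq\operatorname{range}S$, and
$$X_{aa}>0,\qquad X_{ab}^2<X_{aa}X_{bb}\quad(a\ne b),\qquad (BX)_{aa}\ge\lambda X_{aa}.$$

Under (2), a certificate becomes $(TBT^{-1},TXT)$. Certificates of levels $\lambda,\lambda'$ for $\Sigma,\Sigma'$ give the certificate $(B\oplus B',X\otimes X')$ of level $\lambda+\lambda'$ for $\Sigma\times\Sigma'$.

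The minimax step in the next lemma is the duality of [10] in block form.

**Lemma 5.** *Let $\Sigma$ have a weight, and let $\lambda<\omega(\Sigma)$. There is a consistent scheme $\Sigma_0=(A_0,S_0,S_0^T)$ that has a certificate of level $\lambda$ and satisfies $\alpha(\Sigma_0^d)\le\alpha(\Sigma^d)$ for all $d$. The rows of $S_0$ are nonzero and pairwise non-parallel.*

*Proof.* By (2), we may assume that $W=M=I$, so $C=S^T$. Let $J_\ell$ be the connected components of the graph of $G$. The matrices $\Pi_\ell=S^T1_{J_\ell}S$ are mutually orthogonal projections with sum $I$. For positive numbers $w_\ell$, the matrix $\sum w_\ell1_{J_\ell}$ is a weight, with $M=\sum w_\ell\Pi_\ell$.

Fix $\lambda<\lambda'<\omega(\Sigma)$. For every positive probability vector $w$, and by continuity for every probability vector,
$$\max_{Y\succeq0,\ \operatorname{tr}Y=1}\ \sum_\ell w_\ell\operatorname{tr}\big(\Pi_\ell(A_r-\lambda'I)Y\big)\ge0 .$$
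The minimax theorem gives one $Y$ with $\operatorname{tr}(\Pi_\ell A_rY)\ge\lambda'\operatorname{tr}(\Pi_\ell Y)$ for all $\ell$.

Restrict the scheme to the components with $\operatorname{tr}(\Pi_\ell Y)>0$. This removes all zero rows and, by Lemma 4, increases no $\alpha(\Sigma^d)$. The matrix $Y$ is supported on the restricted state space. After adding a small multiple of the identity there, we have
$$Y\succ0,\qquad \lambda_\ell:=\frac{\operatorname{tr}(\Pi_\ell A_rY)}{\operatorname{tr}(\Pi_\ell Y)}\ge\lambda .$$

Replace each family of parallel rows $t_js^T$ by the single row $(\sum t_j^2)^{1/2}s^T$. This preserves the $\Pi_\ell$ and the connectedness of the components. It also preserves the set of matrices $(S^{\otimes d})^TDS^{\otimes d}$ with $D\geq0$. Call the result $\Sigma_0$, and keep the letters $A_r,S,G$ for it.

Put $X=SYS^T$ and $B=SA_rS^T+(I-G)RS^T$, with $R$ to be chosen. All conditions of Definition 3 except the last hold for every $R$. Moreover,
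$$BX=SA_rYS^T+(I-G)RYS^T.$$
A diagonal matrix $\Delta$ is orthogonal to $(I-G)RYS^T$ for all $R$ exactly when $G\Delta(I-G)=0$. By transposition this means $\Delta G=G\Delta$, that is, $\Delta$ is constant on each $J_\ell$.

Hence the diagonal of $(I-G)RYS^T$ can be any vector with sum zero on each $J_\ell$. The diagonals of $SA_rYS^T$ and $\lambda_\ell X$ have the same sum on $J_\ell$. We can therefore choose $R$ with $(BX)_{aa}=\lambda_\ell X_{aa}$ for all $\ell$ and all $a\in J_\ell$. ∎

### 4.2 A Gaussian approximate eigenvector

We use Gaussian concentration [14, Theorem 5.6] in the following form. If a centred Gaussian vector has covariance of norm at most $v$, and $h$ is an $L$-Lipschitz function of it, then
$$\mathbb P(h>\mathbb Eh+t)\le\exp\big(-t^2/(2L^2v)\big)\qquad(t>0).\tag{3}$$
We also need a variant of a standard estimate for empirical measures on the line; compare [15].

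**Lemma 6.** *Consider at most $d$ independent normal variables $Z_p$ with variances at most one and means in $[-L\sqrt d,L\sqrt d]$. Then*
$$\mathbb E\,\sup_f\Big(\sum_p\big(f(Z_p)-\mathbb Ef(Z_p)\big)\Big)^2\le K_L\,d^{3/2},$$
*where the supremum is over 1-Lipschitz functions and $K_L$ depends only on $L$.*

*Proof.* Let $F_p$ be the distribution function of $Z_p$, and put $v=\sum_pF_p(1-F_p)$. The sum in the statement equals
$$-\int f'(t)\sum_p\big(1_{\{Z_p\le t\}}-F_p(t)\big)\,dt.$$
By Minkowski's inequality, its supremum has $L^2$ norm at most $\int\sqrt v$. Since $\int v\le d$, the interval $|t|\le L\sqrt d$ contributes at most $\sqrt{2L}\,d^{3/4}$ by Cauchy–Schwarz. At distance $s$ outside this interval, $v\le de^{-s^2/2}$. The rest therefore contributes $O(\sqrt d)$. ∎

The next lemma measures the local error by a function $\Phi$. Its essential property is (b): wherever $\Phi$ is large, it is smaller at almost all neighbours.

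**Lemma 7.** *Let $m\ge2$ and $B\in\mathbb R^{m\times m}$. Let $X\succeq0$ have unit diagonal and $\rho:=\max_{a\ne b}|X_{ab}|<1$. There is $K=K(B,X)\geq1$ such that the following holds for each $\delta\in(0,1)$ and all sufficiently large $d$. There exist $z\in(\operatorname{range}X)^{\otimes d}$ and $\Phi:[m]^d\to[0,K]$ with the properties below, where $i$ is called regular if $\Phi(i)\le\delta^2$.*

*(a) $(B^{\oplus d}z)_i=\Lambda_iz_i+r_i$, where $\Lambda_i=\sum_p(BX)_{i_pi_p}$ and $|r_i|\le Kd\,\Phi(i)$.*

*(b) Every $i$ has at most $d^{3/4}$ neighbours $j$ with $\Phi(j)\ge\max\{\Phi(i),\delta^2\}$.*

*(c) Every regular $i$ has at most $K\delta d$ neighbours $j$ with $|z_j|<\delta$.*

*(d) For every $i$ and every set $\mathcal N$ of its neighbours, $\sum_{j\in\mathcal N}|z_j|\le|\mathcal N||z_i|+K\sqrt{d|\mathcal N|}$.*

*(e) Some regular $i$ has $|z_i|\ge1$.*

*Proof.* Constants in this proof depend only on $B$ and $X$.

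*Construction.* Choose unit vectors $u_a\in\mathbb R^m$ with Gram matrix $X$. For $a\ne b$, write
$$u_b=X_{ab}u_a+\sigma_{ab}v_{ab},\qquad\sigma_{ab}=(1-X_{ab}^2)^{1/2},$$
where $v_{ab}$ is a unit vector orthogonal to $u_a$. Let $\Gamma$ be a standard Gaussian tensor, and put
$$z_i=\langle\Gamma,u_{i_1}\otimes\dots\otimes u_{i_d}\rangle .$$
Then $z\in(\operatorname{range}X)^{\otimes d}$.

For $b\ne i_p$, let $i^{pb}$ be the neighbour of $i$ whose $p$-th coordinate is $b$. Define $\xi_{pb}(i)$ as $z_i$ with the factor $u_{i_p}$ replaced by $v_{i_pb}$. For $q\ne p$ and $c\neq i_q$, define $\eta_{pb,qc}(i)$ by also replacing $u_{i_q}$ by $v_{i_qc}$. These variables are standard normal, and
$$z_{i^{pb}}=X_{i_pb}\,z_i+\sigma_{i_pb}\,\xi_{pb}(i),\tag{4}$$
$$\xi_{pb}(i^{qc})=X_{i_qc}\,\xi_{pb}(i)+\sigma_{i_qc}\,\eta_{pb,qc}(i).\tag{5}$$

For fixed $i$, group the variables by the set of replaced directions. Different groups come from orthogonal tensors, so they are independent. In particular, the vectors $\xi(i)$ and $\eta(i)$ are independent, and their covariances have norms at most $m$ and $2m^2$.

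Let $\mathcal F$ be the set of families $f=(f_{ab})_{a\ne b}$ of 1-Lipschitz functions with mean zero under the standard normal law. Each such function satisfies $|f_{ab}(t)|\le|t|+1$. Define
$$\Phi(i)=\sup_{f\in\mathcal F}\frac1d\sum_p\sum_{b\ne i_p}f_{i_pb}\big(\xi_{pb}(i)\big).$$

By (3), there is a constant $L$ such that $\|\xi(i)\|_2>L\sqrt d$ has probability at most $(2m)^{-d}$. Hence, with probability tending to one,
$$\|\xi(i)\|_2\le L\sqrt d\quad\text{for all }i.\tag{6}$$
On this event $\Phi\le K$.

*Properties (a), (c) and (d).* Equation (4) gives $r_i=\sum_{p,b}B_{i_pb}\sigma_{i_pb}\xi_{pb}(i)$. Taking linear functions $f_{ab}$ proves (a). Property (d) follows from (4), (6) and Cauchy–Schwarz.

For (c), fix a regular $i$. By (4), the inequality $|z_{i^{pb}}|<\delta$ confines $\xi_{pb}(i)$ to an interval $I_{i_pb}$ of length $2\delta/\sigma_{i_pb}$. The function $(\delta-\operatorname{dist}(t,I_{ab}))_+$ is 1-Lipschitz, equals $\delta$ on $I_{ab}$, and has normal mean $O(\delta^2)$. Subtract the means and use these functions in the definition of $\Phi$. The number of neighbours in question is then at most $\delta^{-1}d\,(\Phi(i)+O(\delta^2))=O(\delta d)$.

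*Property (b).* Fix $i$ and a neighbour $i^{qc}$. With $Z$ standard normal, put
$$\bar f_{ab}(t)=\mathbb Ef_{ab}(X_{i_qc}t+\sigma_{i_qc}Z).$$
These functions are $\rho$-Lipschitz and have normal mean zero. Define
$$\Delta_{qc}(i)=\sup_{f\in\mathcal F}\frac1d\sum_{p\ne q}\sum_{b\ne i_p}\Big[f_{i_pb}\big(\xi_{pb}(i^{qc})\big)-\bar f_{i_pb}\big(\xi_{pb}(i)\big)\Big]\ \ge 0.$$
Under (6), the terms with $p=q$ contribute $O(d^{-1/2})$ to $\Phi(i)$ and to $\Phi(i^{qc})$. Consequently,
$$\Phi(i^{qc})\le\rho\,\Phi(i)+\Delta_{qc}(i)+O(d^{-1/2}).\tag{7}$$

Condition on a value of $\xi(i)$ with $\|\xi(i)\|_2\le L\sqrt d$. For each pair $(a,b)$, the variables (5) with $p\ne q$ and $i_p=a$ satisfy the hypotheses of Lemma 6. So the conditional mean of $\Delta_{qc}(i)^2$ is $O(d^{-1/2})$. For the vector $\Delta(i)=(\Delta_{qc}(i))_{q,c}$, the conditional mean of $\|\Delta(i)\|_2$ is therefore $O(d^{1/4})$.

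Each $\Delta_{qc}(i)$ is a $\sqrt{m/d}$-Lipschitz function of its own block $(\eta_{pb,qc}(i))_{p,b}$. Hence $\|\Delta(i)\|_2$ is $\sqrt{m/d}$-Lipschitz in $\eta(i)$. By (3), it exceeds its conditional mean by $d^{1/4}$ with probability at most $\exp(-d^{3/2}/(4m^3))$.

This bound is $o(m^{-d})$. So, with probability tending to one, $\|\Delta(i)\|_2^2=O(\sqrt d)$ at all points simultaneously. Each $i$ then has only $O(d^{7/10})$ neighbours with $\Delta_{qc}(i)>d^{-1/10}$. For large $d$, inequality (7) gives at every other neighbour
$$\Phi(i^{qc})\le\rho\,\Phi(i)+2d^{-1/10}<\max\{\Phi(i),\delta^2\}.$$

*Property (e).* For one fixed $i$, Lemma 6 gives $\mathbb E\Phi(i)=O(d^{-1/4})$, while $\mathbb P(|z_i|\ge1)>0.3$. All five properties therefore hold together with positive probability. ∎

### 4.3 Correction to an exact eigenvector

**Lemma 8.** *Let $\Sigma$ have a certificate of level $\lambda$. Suppose that $G=I$, or that $g_{aa}\ne1$ for every $a$. Then, for each $\varepsilon>0$, we have $\alpha(\Sigma^d)\ge(\lambda-\varepsilon)d$ for all large $d$.*

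*Proof.* If $m=1$, take $D=0$. Otherwise use (2) to give $X$ unit diagonal, and apply Lemma 7. We choose $\delta$ small first and $d$ large afterwards. Put $\zeta=(\lambda-\varepsilon)d$, so that $\Lambda_i-\zeta\ge\varepsilon d$. The set
$$\Omega=\{i:\ i\text{ is regular and }|z_i|\ge\delta\}$$
is nonempty by (e). By (b), a regular point has at most $d^{3/4}$ irregular neighbours.

*Case 1: $G=I$.* By (2), we may take $\Sigma=(B,I,I)$. Put $y=1_\Omega z$ and let $i\in\Omega$. We bound its regular neighbours outside $\Omega$ by (c), and its irregular neighbours by (d). Together with (a), this gives
$$|(B^{\oplus d}y)_i-\Lambda_iy_i|\le K\delta^2d+\max_{a,b}|B_{ab}|\,\big(K\delta^2d+d^{3/4}|y_i|+Kd^{7/8}\big)\le\varepsilon d\,|y_i|.$$
The last step uses $|y_i|\ge\delta$. Hence $D_i=(B^{\oplus d}y)_i/y_i-\zeta$ is nonnegative on $\Omega$. With this damping, $\Sigma^d|_\Omega$ has the eigenvalue $\zeta$. Lemma 4 finishes this case.

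*Case 2: all $g_{aa}\ne1$.* Here we keep $z$ and alter $r$ by elements of $\ker C^{\otimes d}$. The vector $\nu^a=(I-G)e_a/(1-g_{aa})$ lies in $\ker C$, and its $a$-th entry is one. Enlarge $K$ so that it bounds all entries of these vectors.

For the line through $i$ in direction $p$, the tensor $e_{i_1}\otimes\dots\otimes\nu^{i_p}\otimes\dots\otimes e_{i_d}$ lies in $\ker C^{\otimes d}$. To *clear* $i$ along a set of at least $d/2$ lines through it, subtract from $r$ the average of these tensors multiplied by $r_i$. This makes $r_i$ zero. It changes each other entry on those lines by at most $2K|r_i|/d$, and changes nothing else.

First clear the irregular points in order of decreasing $\Phi$. At $i$, use the lines whose other points all have $\Phi<\Phi(i)$. By (b), there are at least $d/2$ of them. A cleared point is never changed again.

A point $j$ receives contributions only from irregular neighbours with larger $\Phi$. By (b), there are at most $d^{3/4}$ of these. Initially $|r_i|\le K^2d$. By induction, all entries stay at most $2K^2d$ in modulus, because the total contribution to any point is at most $4K^3d^{3/4}\le K\delta^2d$. After this stage, $r$ is supported on regular points and $|r_i|\le2K\delta^2d$.

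Next clear each regular $i\notin\Omega$ along the lines whose other points all lie in $\Omega$. There are at least $d-d^{3/4}-K\delta d\ge d/2$ such lines. Each point of $\Omega$ has fewer than $md$ neighbours, so it receives at most $4mK^2\delta^2d$ in total.

The resulting tensor $r'$ is supported on $\Omega$. It satisfies $C^{\otimes d}r'=C^{\otimes d}r$ and, for small $\delta$, $|r_i'|\le\varepsilon d\,|z_i|$. Define
$$D_i=\Lambda_i-\zeta+r_i'/z_i\quad(i\in\Omega),\qquad D_i=\Lambda_i-\zeta\quad(i\notin\Omega).$$
Then $D\ge0$. Write $z=S^{\otimes d}x$, where $x\ne0$. Consistency and $CBS=A_r$ give
$$A_r^{\oplus d}x=C^{\otimes d}B^{\oplus d}z=C^{\otimes d}(D+\zeta I)z=C^{\otimes d}DS^{\otimes d}x+\zeta x .$$
So $\zeta$ is an eigenvalue of the damped model. ∎

### 4.4 Final form of the stability criterion

**Theorem 2.** *Let $\Sigma$ be a consistent scheme with a symmetric pattern. Then*
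$$\lim_{d\to\infty}\frac{\alpha(\Sigma^d)}{d}=\sup_{d\ge1}\frac{\alpha(\Sigma^d)}{d}=\omega(\Sigma).$$
*In particular, no damping in any dimension produces an exponentially growing solution if and only if $\omega(\Sigma)\le0$.*

*Proof.* If there is no weight, all three quantities are infinite by Theorem 1. Suppose that a weight exists. By Lemma 4 and Fekete's lemma, the limit exists and equals the supremum. Call it $\alpha_\infty$. Lemma 1 gives $\alpha_\infty\le\omega(\Sigma)$.

Let $\lambda<\omega(\Sigma)$, and take $\Sigma_0$ from Lemma 5. Its coupling matrix $G_0$ is an orthogonal projection without zero rows. If $G_0=I$, Lemma 8 gives $\alpha_\infty\ge\lambda$.

Otherwise the graph of $G_0$ has a component $J$ with at least two vertices. The diagonal entries on $J$ are less than one, since a diagonal entry equal to one isolates its vertex. Write $\Sigma_0|_J=(A_1,S_1,S_1^T)$. The pair $(S_1A_1S_1^T,S_1S_1^T)$ is a certificate for this scheme, of some finite level $\lambda_1$.

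The scheme $\Sigma'=\Sigma_0^N\times(\Sigma_0|_J)$ thus has a certificate of level $N\lambda+\lambda_1$. All diagonal entries of its coupling matrix are less than one. Its $d$-th power is a restriction of $\Sigma_0^{(N+1)d}$. Lemmas 4 and 8 give
$$\alpha_\infty\ge\frac{N\lambda+\lambda_1}{N+1}.$$
Letting $N\to\infty$ gives $\alpha_\infty\geq\lambda$ in this case as well. Finally let $\lambda\to\omega(\Sigma)$. ∎

When $U=V$, the scheme is equivalent to $(B,I,I)$ with $B=SA_rS^{-1}$, and every positive diagonal matrix is a weight. This gives a statement about arbitrary matrices.

**Corollary 1.** *For every real square matrix $B$, the following are equivalent.*

1. *$\operatorname{sa}(B^{\oplus d}-D)\le0$ for all $d$ and all diagonal $D\ge0$.*
2. *$-B^{\oplus d}$ is a $P_0$-matrix for all $d$.*
3. *For each $\varepsilon>0$, there is a positive diagonal $W$ with $WB+B^TW\prec2\varepsilon W$.*

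*Proof.* Statement 3 says that $\omega(B,I,I)\le0$, so it implies statement 1 by Lemma 1. Under statement 1, Lemma 4 shows that no principal submatrix of $B^{\oplus d}$ has a positive eigenvalue. This gives statement 2.

Suppose that $\omega(B,I,I)>0$. Lemma 5 then gives a principal submatrix of $B$ with a certificate of positive level. Case 1 of Lemma 8 produces a principal submatrix $H$ of some $B^{\oplus d}$, a diagonal $D\ge0$ and $\zeta>0$ with $\det(\zeta I+D-H)=0$. So $-H$ is not $P_0$, and statement 2 fails. ∎

## 5 Examples from model reduction

We first check that abstract schemes arise from stable full models and from the DEIM algorithm itself.

**Lemma 9.** *Let $\Sigma$ be any scheme whose matrix $A_r$ is diagonalizable with negative real eigenvalues. After a linear change of the reduced state, $\Sigma$ is the DEIM scheme of a symmetric negative definite $A$ and orthonormal bases $V,U$.*

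*Proof.* Change the state so that $A_r$ is diagonal and $\|S\|_2<1$. Put $R=(I-S^TS)^{1/2}$, and let $h\in\mathbb R^N$ have all entries $N^{-1/2}$. Define
$$V=\begin{bmatrix}S\\ h\otimes R\end{bmatrix},\qquad U=\begin{bmatrix}I\\ h\otimes R^{-1}(C-S^T)\end{bmatrix},\qquad A=VA_rV^T-(I-VV^T).$$
Then $V^TV=I$, $V^TU=C$ and $V^TAV=A_r$. For large $N$, the lower entries of $U$ have modulus less than one, so DEIM selects the first $m$ rows in order. Gram–Schmidt orthonormalization of $U$ changes neither these points nor $U(PU)^{-1}$. ∎

### 5.1 Example 1: stable in one dimension, unstable in two

Let $\varphi=(1+\sqrt5)/2$ and
$$B_0=\begin{bmatrix}0&1&1\\1&0&1\\1&-1&0\end{bmatrix},\qquad Z=\begin{bmatrix}2&\varphi&\varphi-1\\ \varphi&0&1\\ \varphi-1&1&0\end{bmatrix}.$$
The eigenvalues of $B_0$ are $0,\pm1$, so Lemma 9 applies to $\Sigma=(B_0-1.1I,I,I)$.

Let $h_1,h_2,h_3>1$ have elementary symmetric functions $c_1,c_2,c_3$. The characteristic polynomial of $B_0-\operatorname{diag}(h)$ is
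$$\zeta^3+c_1\zeta^2+(c_2-1)\zeta+(c_3+h_1-h_2-h_3).$$
Its constant term exceeds $(h_2-1)(h_3-1)>0$. Its Hurwitz determinant is $c_1c_2-c_3-2h_1\ge8c_3-2h_1>0$. The polynomial is therefore stable, and $\alpha(\Sigma)=-0.1$.

On the other hand, $B_0Z+ZB_0^T$ equals $\sqrt5\,Z$ at the seven nonzero positions of $Z$. By Lemma 4,
$$\alpha(\Sigma^2)\ge\sqrt5-2.2>0.$$
Thus strong damping at two of the nine interpolation points destabilizes the two-sided reduced model. No damping destabilizes the one-dimensional model.

### 5.2 Example 2: the onset of blow-up

Let $A_r=-I$ and $S=I$ be $2\times2$, and let $C$ be the rotation through $\theta\in(0,\pi/2]$. Since $g_{12}g_{21}<0$, there is no weight. Theorem 1 gives blow-up in some dimension, however small $\theta$ is.

If $d\theta\le\pi/2$, the normal matrix $C^{\otimes d}$ has positive semidefinite symmetric part. Then $\sum_i\gamma_ix_i^4$ grows at most exponentially, and all solutions are global. So the first dimension with blow-up can be arbitrarily large.

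For $\theta=\pi/2$ it is $d=2$, even with the constant coefficient $\gamma_i=1$. Indeed, the matrix $y(t)\operatorname{diag}(1,-1)$ solves (1) whenever $\dot y=y^3-3y$.

### 5.3 Example 3: no fixed dimension decides linear stability

Identify $\mathbb R^{11}$ with the trigonometric polynomials of degree at most five, sampled at $\theta_a=2\pi a/11$. Let $\Pi$ project orthogonally onto $E=\operatorname{span}(\cos\theta,\sin\theta)$, and put
$$Rx=\sqrt2\cos(3\theta)\,(\Pi x)',\qquad B=R-R^T-3(I-\Pi).$$
The map $R$ sends $E$ isometrically into $E^\perp$. Hence $B$ is diagonalizable, with eigenvalues $-3$ and $(-3\pm\sqrt5)/2$.

For $\Sigma=(B,I,I)$, the weight $I$ gives $\omega(\Sigma)\le0$. The diagonal of $R$ vanishes, because $\Pi e_a$ is a multiple of $\cos(\theta-\theta_a)$. Thus $\operatorname{tr}(WB\Pi)=\operatorname{tr}(WR)=0$ for every weight $W$, and $\omega(\Sigma)=0$.

We claim that $\alpha(\Sigma^d)<0$ for every $d$. A unit eigenvector $z$ of $B^{\oplus d}-D$ with eigenvalue $\zeta$ satisfies
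$$\operatorname{Re}\zeta=-3z^*(I-\Pi)^{\oplus d}z-z^*Dz,\qquad|\operatorname{Im}\zeta|\le\|B^{\oplus d}\|_2 .$$
If $\alpha(\Sigma^d)=0$, compactness gives a number $\zeta$ and a nonzero $z$ in the complexification of $E^{\otimes d}$ such that
$$\bar z\cdot\Big(\sum_{p=1}^d\sqrt2\cos(3\vartheta_p)\,\frac{\partial z}{\partial\vartheta_p}-\zeta z\Big)=0$$
at all grid points. Here $\vartheta_1,\dots,\vartheta_d$ are the variables of $z$.

The product has degree at most five in each variable, so it vanishes identically. Since $z\neq0$, the bracket vanishes identically. But its term with $p=1$ has degree exactly four in $\vartheta_1$, and all other terms have degree at most one in $\vartheta_1$. This contradiction proves the claim.

Given $d_0$, replace $B$ by $B+\varepsilon I$ with $\varepsilon>0$ small. The new scheme decays under every damping in all dimensions $d\le d_0$. It has $\omega=\varepsilon$, so by Theorem 2 it is unstable under some damping in every sufficiently large dimension.

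## 6 Conclusion

For schemes with a symmetric pattern, stability of the TEIM-reduced model in all dimensions reduces to one-dimensional conditions. Positive quadrature weights are necessary and sufficient to exclude blow-up for all positive Allen–Cahn coefficients. If the scheme is also consistent, the best weighted energy estimate gives the exact asymptotic growth rate under damping. Both conditions can be checked offline with matrices whose size does not depend on $d$.

These are worst-case results over space-dependent coefficients, and a particular equation may remain stable when the conditions fail. We have not estimated the first unstable dimension. Nor have we determined the growth rate of inconsistent schemes that possess a weight.
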